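\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Sample size for nearly best feasibility]{On the Sample Size for Nearly Best Feasibility in Convex Multistage Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Feasibility bounds for stochastic programs without relatively complete recourse usually presuppose an almost surely feasible solution. We drop this premise for $T$-stage problems with compact convex constraints and stagewise independent data. Let $V^*$ be the smallest violation probability of a policy. We ask how many observations per stage are needed to find a policy with expected violation probability at most $CV^*+\epsilon$. For each fixed state dimension $n\ge7$, all $C\ge1$ and all $\epsilon\le(2C)^{-4}$, the worst-case answer is
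\[ \exp\Theta\Big(\frac{T}{\log 2C}+\log\frac1\epsilon\Big). \]
The upper bound holds in every fixed dimension and needs no Lipschitz, interior-point or Vapnik--Chervonenkis condition; it concerns sample size, not running time. The lower bound holds for polyhedral constraints and for every method. In dimension $O(\log T)$ it also shows that, with polynomially many observations, any method can be infeasible with probability $0.99$ although $V^*\le\exp(-\Omega(T/\log^2T))$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the multistage problem
\begin{equation}\label{prob}
\sup_\pi\ \bbP\{(x_{t-1},x_t)\in Z_t(\xi_t)\text{ for all }t\in[T]\},\qquad x_t=\pi_t(\xi_{[t]})\in\bbR^n.
\end{equation}
Here $T\ge2$, the point $x_0\in\bbR^n$ is given, and $\xi_1,\ldots,\xi_T$ are independent random vectors. The vector $\xi_t$ has distribution $P_t$ on a Borel set $\Xi_t$, and $\xi_{[t]}=(\xi_1,\ldots,\xi_t)$. Each $Z_t$ is a measurable multifunction whose values are compact convex, possibly empty, subsets of $\bbR^n\times\bbR^n$. A \emph{policy} $\pi$ is a sequence of measurable functions $\pi_t$. We call $(x_0,Z_1,\ldots,Z_T)$ a \emph{system}.

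The constraints of a multistage linear or convex program with bounded variables have this form. Variables that do not link two stages can be projected out, so $n$ is the dimension of the state. Often no policy satisfies the constraints with probability one. A reservoir of finite capacity, for instance, cannot be protected against every sequence of inflows, and one asks instead for a high probability of success over the planning period \cite{AHR10}. The value of \eqref{prob} is the best reliability that can be asked for. We want to know how closely it can be approached from data.

\begin{assumption}
The system is known and the distributions are not. For each $t$ we are given $N$ observations $\xi_t^1,\ldots,\xi_t^N$ with distribution $P_t$. All observations are independent of each other and of the process.
\end{assumption}

A \emph{method} maps the observations to a policy $\hat\pi$. It may depend on the system and may be randomized. The next definition carries the degree of feasibility of Liu \cite{Liu20} over to policies.

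\begin{definition}[Degree of Feasibility]
The degree of feasibility $d(\pi)$ of a policy is the probability in \eqref{prob}. Its violation probability is $V(\pi):=1-d(\pi)$, and $V^*:=\inf_\pi V(\pi)$. For $C\ge1$ and $\epsilon\in(0,1)$, let $N^*(n,T,C,\epsilon)$ be the least $N$ such that every system with $T$ stages in $\bbR^n$ admits a method with
\begin{equation}\label{goal}
\bbE\,V(\hat\pi)\le CV^*+\epsilon\qquad\text{for all }P_1,\ldots,P_T.
\end{equation}
\end{definition}

Our main result, Theorem \ref{thm:main}, is that for fixed $n\ge7$ and $\epsilon\le(2C)^{-4}$,
\begin{equation}\label{law}
\log N^*(n,T,C,\epsilon)=\Theta\Big(\frac{T}{\log2C}+\log\frac1\epsilon\Big).
\end{equation}
The upper bound is valid for all $n$ and $\epsilon$. It says that for any $\tau\in[T]$, the factor $C=(n+1)^{\lceil T/\tau\rceil-1}$ is attained with $(n+1)^{4\tau}\operatorname{poly}(n,T,1/\epsilon)$ observations. In particular, polynomially many observations suffice when $V^*=0$. The lower bound shows that this polynomial behavior is fragile. In dimension seven, with polynomially many observations, any method can be infeasible with probability $0.99$ while $V^*\le\exp(-\Omega(\sqrt{T/\log T}))$. In dimension $O(\log T)$ the same happens while $V^*\le\exp(-\Omega(T/\log^2T))$.

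The closest earlier work is that of Liu \cite{Liu20}, who bounds the degree of feasibility of sample average approximation (SAA) solutions when the domains are intersections of finitely many chains. Chen and Luedtke \cite{CL22} treat two-stage linear programs, and Lam and Li \cite{LL22} treat domains of finite Vapnik--Chervonenkis dimension. These bounds presuppose that the sampled problem is feasible. The multistage bound in \cite{Liu20} concerns one step from each node of the sampled tree, and it does not provide a policy away from the tree. For a single decision, the case $V^*>0$ is handled by allowing some sampled constraints to be violated \cite{LA08,CG11}; see \cite{Cal26} for recent results. Constraint sampling for multistage robust problems is studied in \cite{VKR12,MBDT16}, and chance-constrained Markov decision processes with finitely many states in \cite{LY26}. Bounds for multistage expected costs, such as \cite{Sh06,PH25}, rely on Lipschitz conditions. The exponential growth in \cite{Sh06} refers to the number of paths in the tree, whereas \eqref{law} counts observations at a single stage. We are not aware of earlier matching bounds for \eqref{goal}.

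The proofs borrow several ideas. The upper bound uses the Helly argument of the scenario approach \cite{CC05}, sample compression \cite{FW95}, and halfspace depth \cite{Tuk75}. Depth is measured among the solutions of subsampled problems; such solutions are aggregated in a different way in \cite{QYLY24}. The lower bound adapts the random restriction step of the sum-check protocol \cite{LFKN92} and uses the neighborliness of cyclic polytopes \cite{Gal63}.

Section \ref{sec:codes} proves the upper bound from a theorem on finitely supported distributions, whose proof is given in Appendix \ref{sec:depth}. Section \ref{sec:lower} constructs the hard polyhedral systems. Section \ref{sec:trade} combines the two bounds.

We write $[m]=\{1,\ldots,m\}$, and $\conv U$ for the convex hull of $U$. Logarithms are natural unless a base is shown. A \emph{path} is a sequence of outcomes of consecutive stages, a \emph{history} is a path that starts at stage $1$, and $hg$ is the history $h$ followed by the path $g$. Norms are Euclidean. The decisions constructed below arise from finitely many intersections, projections, least-norm selections and finite choices, so they are measurable \cite[Chapter 14]{RW98}.

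\section{Coded policies}\label{sec:codes}

Our method uses most of the observations to build a finite list of candidate decisions for each history. It uses the remaining ones to choose from these lists by dynamic programming. We first describe the candidates.

\begin{definition}[Requirement]
A requirement on the stages $t+1,\ldots,t+\ell$ is a pair $(g,B)$, where $g$ is a path over these stages and $B\subseteq\bbR^n$ is closed and convex. A finite family $\cR$ of such requirements is \emph{met from} $x$ if decisions can be attached to the non-empty initial segments of its paths with the following property: for each $(g,B)\in\cR$, starting from $x_t=x$, all constraints along $g$ hold and $x_{t+\ell}\in B$.
\end{definition}

Suppose $\cR$ is non-empty and all its paths begin with the same outcome. We then write $\Phi(x,\cR)$ for the set of first decisions $x_{t+1}$ with which $\cR$ can be met from $x$. This set is compact and convex.

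\begin{lemma}\label{lem:helly}
Let $\cR$ be a finite non-empty family of requirements on $\ell$ stages.
\begin{enumerate}
\item[(i)] If $\cR$ is not met from $x$, then some subfamily of size at most $(n+1)^\ell$ is not met from $x$.
\item[(ii)] If all paths begin with the same outcome and $\Phi(x,\cR)\ne\varnothing$, then there is a non-empty subfamily $\cR'$ of size at most $(n+1)^\ell$ such that $\Phi(x,\cR')$ and $\Phi(x,\cR)$ have the same least-norm point.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. Paths with different first outcomes share no decision, so in (i) we may also assume a common first outcome. Then $\Phi(x,\cR)$ is the intersection of the sets $\Phi(x,\cR'')$ over the non-empty subfamilies $\cR''$ of size at most $(n+1)^{\ell-1}$. This is clear for $\ell=1$, and for $\ell>1$ it follows from (i) applied to the last $\ell-1$ stages. If the intersection is empty, Helly's theorem gives at most $n+1$ of these sets with empty intersection. The union of their subfamilies proves (i).

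For (ii), let $x^*$ be the least-norm point of $\Phi(x,\cR)$. Apply Helly's theorem to the sets $\Phi(x,\cR'')\cap\{y:\|y\|<\|x^*\|\}$. It gives $\cR'$ such that $\Phi(x,\cR')$ contains $x^*$ and no point of smaller norm.
\end{proof}

The next lemma is the statistical tool. Let $\zeta_1,\ldots,\zeta_\ell$ be independent, let $\cA$ be a finite set of actions, and let $f(\zeta_{[\ell]},a_{[\ell]})\in[0,1]$ be a measurable loss. A \emph{rule} chooses $a_t\in\cA$ as a function of $\zeta_{[t]}$.

\begin{lemma}\label{lem:dp}
Take $k$ independent observations of each $\zeta_t$. Let $\hat U$ be the least expected loss of a rule under the product of the empirical distributions. There is a rule, determined by $f$ and the observations, whose true expected loss $U$ satisfies
\[ \bbP\{U\ge\hat U+\gamma\}\le|\cA|^\ell\exp(-2k\gamma^2/\ell^2)\qquad\forall\gamma>0. \]
\end{lemma}

\begin{proof}
Put $\hat U_\ell=f$ and
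\[ \hat U_{t-1}(\zeta_{[t-1]},a_{[t-1]})=\frac1k\sum_{i=1}^k\min_{a\in\cA}\hat U_t(\zeta_{[t-1]},\zeta_t^i,a_{[t-1]},a). \]
Then $\hat U_0=\hat U$. The rule chooses at stage $t$ the first action that minimizes $\hat U_t$. Let $\Delta_t(\zeta_{[t-1]},a_{[t-1]})$ be the true mean of $\min_a\hat U_t$ over $\zeta_t$ minus the empirical mean above. Telescoping gives
\[ U-\hat U\le\sum_{t=1}^\ell\bbE_\zeta\max_{a_{[t-1]}}\Delta_t(\zeta_{[t-1]},a_{[t-1]}). \]
The function $\hat U_t$ involves only observations of stages later than $t$. For fixed arguments and $\theta>0$, Hoeffding's lemma therefore gives $\bbE e^{\theta\Delta_t}\le e^{\theta^2/(8k)}$. By Jensen's inequality, $\bbE e^{\theta(U-\hat U)/\ell}\le|\cA|^\ell e^{\theta^2/(8k)}$. Apply Markov's inequality with $\theta=4k\gamma/\ell$.
\end{proof}

Fix integers $\tau\in[T]$ and $k\ge1$, and put
\[ J=\lceil T/\tau\rceil,\qquad t_j=\min\{j\tau,T\},\qquad H=(n+1)^{\tau+1}. \]
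For $0\le j<J$, \emph{block} $j$ consists of the stages $t_j+1,\ldots,t_{j+1}$.

A \emph{subsample} is an array $G=(G_t^i)_{t\in[T],i\in[k]}$ with $G_t^i\in\Xi_t$. Let $P^G$ be the product of the empirical distributions of its rows. We fix a policy $\pi^G$ that solves \eqref{prob} under $P^G$, as follows. Each element of $[k]^T$ selects a path $g$ from $G$. Among the subsets of $[k]^T$ whose requirements $(g,\bbR^n)$ are met from $x_0$, take the first one of largest size. Take the least-norm vector of decisions that meets it, and set all other decisions to $0$.

The \emph{half-flat} spanned by $v_0,\ldots,v_n\in\bbR^n$ is the polyhedron
\[ \Big\{\sum_{i=0}^n\theta_iv_i:\sum_{i=0}^n\theta_i=1,\ \theta_0\ge0\Big\}. \]
Every non-empty polytope is a finite intersection of half-flats spanned by its vertices. For a single point, take all $v_i$ equal. Otherwise take one half-flat for each facet, where $v_1,\ldots,v_n$ span the affine hull of the facet (repetitions are allowed) and $v_0$ is a vertex off the facet.

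\begin{definition}[Code]
A code for a stage $t$ in block $j$ is either blank or a list of $H$ items. An item consists of a path $g$ over the stages $t+1,\ldots,t_{j+1}$ and $n+1$ subsamples. Given $\xi_{[t]}$, the item stands for the requirement with path $(\xi_t,g)$ whose set is the half-flat spanned by the points $\pi^G_{t_{j+1}}(\xi_{[t]}g)$, with $G$ running through these subsamples.

Let $\cR$ be the resulting family of requirements. The \emph{decoded decision} is the least-norm point of $\Phi(x_{t-1},\cR)$. It is $0$ if this set is empty or the code is blank. A \emph{coded policy} assigns a code to each history and takes the decoded decision.
\end{definition}

A code is a list of at most
\[ w:=(n+2)HkT \]
outcomes, which we call its \emph{entries}. Decoding does not use the distributions. The following theorem, proved in Appendix \ref{sec:depth}, shows that the length of the codes need only grow logarithmically with the size of the supports.

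\begin{theorem}\label{thm:code}
Let $\epsilon\in(0,1)$, $\gamma=\epsilon/(5(n+1)T)$ and $N\ge3$. Suppose
\[ 26HT^4\gamma^{-4}\log N\le k\le N, \]
and suppose each $P_t$ is supported on at most $N$ points. Then there is a coded policy $\pi$, with all entries in the supports, such that
\[ V(\pi)\le(n+1)^{J-1}V^*+\epsilon. \]
\end{theorem}

\subsection{Upper bound on the sample size}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0\ge4$ with the following property. Let $\tau\in[T]$, $\epsilon\in(0,1)$ and
\[ N\ge(n+1)^{4\tau}(2nT/\epsilon)^{c_0}. \]
Then every system admits a method such that, for all $P_1,\ldots,P_T$,
\[ \bbE\,V(\hat\pi)\le(n+1)^{\lceil T/\tau\rceil-1}V^*+\epsilon. \]
\end{theorem}

\begin{proof}
Put $D=2nT/\epsilon$ and $C=(n+1)^{J-1}$. By ignoring observations we may assume $N=\lceil(n+1)^{4\tau}D^{c_0}\rceil$. Let
\[ \gamma=\frac{\epsilon}{20(n+1)T},\qquad k=\lceil26HT^4\gamma^{-4}\log N\rceil,\qquad M=\lceil24T^3w\epsilon^{-2}\log N\rceil. \]
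Then $4TwM/\epsilon\le(n+1)^{4\tau}D^c\log^3N$ for an absolute constant $c$, and $\log N\le(c_0+3)D$. Hence, if $c_0$ is large enough,
\begin{equation}\label{eq:room}
TwM/N\le\epsilon/4.
\end{equation}
In particular $k\le N$, $M<N$ and $1/N\le\epsilon/4$.

\emph{The method.} Hold out the last $M$ observations of every stage. An action is either blank or a string of $w$ symbols from $[N-M]\cup\{*\}$. At stage $t$ it is read as a code, one symbol for each entry. For an entry belonging to stage $s$, the symbol $i$ means $\xi_s^i$. The symbol $*$ means the realized outcome $\xi_s$ if $s\le t$, and $\xi_s^1$ otherwise. There are at most $N^{w+1}$ actions. The loss is $1$ if the decoded decisions violate a constraint, and $0$ otherwise. Let $\hat\pi$ be the policy given by the rule of Lemma \ref{lem:dp}, applied to the held-out observations.

Conditionally on the other observations, that lemma gives
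\[ \bbP\{V(\hat\pi)\ge\hat U+\epsilon/4\}\le N^{(w+1)T}\exp\Big(-\frac{M\epsilon^2}{8T^2}\Big)\le\frac1N\le\frac\epsilon4. \]
Thus $\bbE V(\hat\pi)\le\bbE\hat U+\epsilon/2$. It remains to show that $\bbE\hat U\le CV^*+\epsilon/2$.

\emph{The held-out value.} By exchangeability, $\bbE\hat U$ is unchanged if the held-out index sets are independent uniformly random $M$-subsets $E_1,\ldots,E_T$ of $[N]$. Fix all the observations. Let $\hat P$ be the product of their empirical distributions, and let $\hat V^*$ be the least violation probability under $\hat P$. Theorem \ref{thm:code} gives a coded policy $\pi$ whose violation probability under $\hat P$ is at most $C\hat V^*+\epsilon/4$. It does not depend on the sets $E_t$. For every entry of every code of $\pi$, fix an index of an observation with that value.

Consider the rule that uses the code of $\pi$ whenever some action expresses it, and the blank action otherwise. Draw $i_t$ uniformly from $E_t$ for each $t$. The path $(\xi_t^{i_t})_t$ then has distribution $\hat P$. Condition on $i_1,\ldots,i_t$; this determines the code at stage $t$. An entry of stage $s$ with index $i$ is expressible if $i\notin E_s$, or if $s\le t$ and $i=i_s$. So each entry fails to be expressible with conditional probability at most $M/N$.

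The rule therefore departs from $\pi$ with probability at most $TwM/N$. By \eqref{eq:room}, the mean of $\hat U$ over the sets $E_t$ is at most $C\hat V^*+\epsilon/2$. Finally $\bbE\hat V^*\le V^*$, because the violation probability of a fixed policy under $\hat P$ is an unbiased estimate of the true one.
\end{proof}

\begin{remark}
The choice $\tau=T$ loses no factor. The choice $\tau=1$ has polynomial sample size and gives $\bbE V(\hat\pi)\le\epsilon$ when $V^*=0$. The bound does not depend on the dimension of $\xi_t$ or on the number of inequalities describing $Z_t$.
\end{remark}

\begin{remark}
Suppose the stages have non-negative, convex, lower semicontinuous costs that are measurable in the data. A budget on their sum can be included in the system by adding one coordinate for the unspent amount. Theorem \ref{thm:upper} then applies to the probability of being infeasible or over budget.
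\end{remark}

\section{The polyhedral case}\label{sec:lower}

Theorem \ref{thm:upper} loses a constant factor in every block of about $\log N$ stages. We show that this compounding cannot be avoided, even for linear constraints.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Let $r,b\ge2$ and $L,N\ge1$ be integers, and let
\[ n\ge4r-1,\qquad T\ge c_1Lr\log(Nb^r). \]
There is a system, with finite sets $\Xi_t$ and polytopes $Z_t(\xi)$, such that for every method using $N$ observations per stage there are distributions with
\[ V^*\le\Big(1-\frac1b\Big)^L\qquad\text{and}\qquad\bbE\,V(\hat\pi)\ge\Big(1-\frac{3}{2b^r}\Big)^L. \]
\end{theorem}

The system consists of $L$ identical rounds. The state carries a mass $\mu$ that starts at $1$ and must be $0$ at the end. In each round the mass is distributed over labels, and the mass on a random fraction $1/b$ of the labels is released. A policy that knows the distributions can keep all its mass on one label. A policy built from a sample is usually forced to use at least $r$ labels, and it gets rid of its mass only if all of them are released.

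\subsection{The constraints}

Put
\[ s=4r-7,\qquad m=\lceil\log_2(4Nb^r)\rceil,\qquad q=12smb^r,\qquad I=\{0,\ldots,q-1\}. \]
Fix real numbers $\omega_{ji}$, $j\in[s]$, $i\in[m]$, that are algebraically independent over $\bbQ$, and write $\omega_j=(\omega_{j1},\ldots,\omega_{jm})$. Let $M_0$ be the least number of the form $b2^i$ with $M_0\ge q^{3s}$. Fix a surjection $\psi:[M_0]\to\{0,\ldots,q^3-1\}^s$, and put
\[ \Gamma(l)=(1,l,l^2,\ldots,l^{4r-4})\in\bbR^{4r-3}. \]

For now the state lies in $\bbR^{4r-3}$. Its first coordinate is $\mu\in[0,1]$, and the other $s+3$ coordinates are called registers. The initial state is $(1,0,\ldots,0)$. A stage is deterministic unless an outcome is mentioned. Quantities that are not mentioned keep their values, and unused registers are $0$. A round consists of the following steps.

\begin{enumerate}
\item \emph{Choice.} The policy chooses real numbers $\alpha_1,\ldots,\alpha_s$.

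\item \emph{Query.} An outcome $(u,v)\in\{0,1\}^m\times I^s$ is revealed.

\item \emph{Checks.} For $j=1,\ldots,s$ in turn, the following stages take place.
\begin{enumerate}
\item Set $(A,B)=(\alpha_j,\mu v_j)$.
\item For $i=1,\ldots,m$ there are two stages. First the policy replaces $(A,B)$ by numbers $A_0,A_1,B_0,B_1$ with
\[ A=A_0+\omega_{ji}A_1,\qquad B=B_{u_i}. \]
Then a uniform $\rho\in I$ is revealed, and $(A,B)$ becomes $(A_0+\rho A_1,B_0+\rho B_1)$.
\item Require $A=B$.
\item The following two stages are repeated $m$ times. The policy replaces $A$ by $A_0,A_1$ with $A=A_0+q^2A_1$. Then a uniform $\rho\in I$ is revealed, and $A$ becomes $A_0+\rho A_1$.
\end{enumerate}
The final value of $A$ is called $\beta_j$ and is stored in place of $\alpha_j$.

\item \emph{Encoding.} The new state is $\sum_l\lambda_l\Gamma(l)$ for some weights $\lambda\in\bbR_+^{M_0}$ with
\[ (\mu,\beta_1,\ldots,\beta_s)=\sum_l\lambda_l\,(1,\psi(l)). \]

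\item \emph{Merging.} For $M=M_0,M_0/2,\ldots,2b$, a uniformly random two-to-one map $\varphi:[M]\to[M/2]$ is revealed. For some $\lambda\in\bbR_+^M$, the old state must be $\sum_l\lambda_l\Gamma(l)$ and the new state $\sum_l\lambda_l\Gamma(\varphi(l))$.

\item \emph{Release.} A uniform $l^*\in[b]$ is revealed. For some $\lambda\in\bbR_+^b$, the old state must be $\sum_l\lambda_l\Gamma(l)$ and the new state $(\sum_{l\ne l^*}\lambda_l,0,\ldots,0)$.
\end{enumerate}

After round $L$, one more stage requires $\mu=0$. A check uses four registers besides the $s-1$ that hold the other indices, so there are enough registers. The mass changes only at a release. All constraints are polyhedral. They define polytopes once we confine the state to a box, which we take large enough to contain the finitely many states used in Lemma \ref{lem:ref}.

The constraints in step (3) depend on the most recent query, which \eqref{prob} does not allow. Two more coordinates remove this dependence. Number the possible queries by integers $\kappa$, and let the query stage set the two coordinates to $(\kappa,\kappa^2)$. For a stage of step (3) and each $\kappa$, form the polytope in which these coordinates equal $(\kappa,\kappa^2)$ before and after the stage and the constraints for query $\kappa$ hold. Let $Z_t(\xi)$ be the convex hull of the union of these polytopes. The points $(\kappa,\kappa^2)$ are in strictly convex position, so from a state carrying $(\kappa,\kappa^2)$ exactly the moves for query $\kappa$ are available. At all other stages the two coordinates are only confined to a box.

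The dimension is now $4r-1$. Since $r\le m$ and $b^r\le2^m$, we have $\log q=O(m)$. A round therefore has $O(rm)=O(r\log(Nb^r))$ stages, and this fixes $c_1$. Surplus coordinates are kept at $0$, and surplus stages leave the state unchanged.

Only the distributions of the queries are unknown. Each round has its own \emph{table} $f:\{0,1\}^m\to I^s$, and its query is $(u,f(u))$ with $u$ uniform.

\begin{lemma}\label{lem:ref}
For every choice of tables, $V^*\le(1-1/b)^L$.
\end{lemma}

\begin{proof}
Suppose a round starts with $\mu=1$. Let $p_j(z)=\sum_uf(u)_j\,z_1^{u_1}\cdots z_m^{u_m}$ and choose $\alpha_j=p_j(\omega_j)$.

In step (3b) the policy keeps a multilinear polynomial $p$ in $z_i,\ldots,z_m$, initially $p_j$. The number $A$ is its value at $(\omega_{ji},\ldots,\omega_{jm})$, and $B$ is its coefficient with exponents $(u_i,\ldots,u_m)$. Write $p=p^0+z_ip^1$, and let $(A_0,B_0)$ and $(A_1,B_1)$ be the corresponding pairs of $p^0$ and $p^1$. The constraints hold, and the next polynomial is $p^0+\rho p^1$. At the end $A=B$ is a value of $p_j$ on $I^m$, which is an integer in $[0,q^{m+1})$.

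In step (3d) use division with remainder. If $0\le A<q^e$ with $e\ge4$, then
\[ 0\le A_0+\rho A_1<q^2+(q-1)q^{e-2}\le q^{e-1}. \]
Hence each $\beta_j$ is an integer in $[0,q^3)$. The policy can thus put all its mass on one label and follow that label through the merges. The release gives $\mu=0$ with probability $1/b$, and $\mu=1$ otherwise. Once $\mu=0$, zero registers satisfy all remaining constraints.
\end{proof}

\subsection{Policies built from a sample}

We now analyze one round of an arbitrary policy, started with $\mu>0$. Apart from the bounds, which we will not use, the constraints of steps (1)--(6) are homogeneous. We may therefore divide the mass and the registers by $\mu$ and assume $\mu=1$.

Let $S$ be a $\bbQ$-linear subspace of $\bbR$, and fix $u$. A pair $(A,B)$ is \emph{$(S,j,i)$-valid} if some multilinear polynomial in $z_{i+1},\ldots,z_m$ with coefficients in $S$ has value $A$ at $(\omega_{j,i+1},\ldots,\omega_{jm})$ and coefficient $B$ with exponents $(u_{i+1},\ldots,u_m)$. These pairs form a $\bbQ$-linear space. For $i=m$, validity means $A=B\in S$.

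Given $\alpha$ and $u$, call $v\in I^s$ \emph{plausible} if there is a subspace $S\ni1$ of dimension at most $r-1$ such that $(\alpha_j,v_j)$ is $(S,j,0)$-valid for all but at most $r-2$ indices $j$.

\begin{lemma}\label{lem:plaus}
For any $\alpha$ and $u$, at most a fraction $s/q$ of the vectors in $I^s$ are plausible.
\end{lemma}

\begin{proof}
It suffices to show that any two plausible vectors $v,v'$ agree in some coordinate. Their two subspaces generate a field $\mathbb F$ of transcendence degree at most $2(r-2)$ over $\bbQ$. For all but at most $2(r-2)$ indices $j$, there are polynomials $p_j,p_j'$ over $\mathbb F$ with $p_j(\omega_j)=\alpha_j=p_j'(\omega_j)$ whose coefficients with exponents $u$ are $v_j$ and $v_j'$.

Suppose $p_j\ne p_j'$ for $e$ of these indices. For each of them, $\omega_j$ is a zero of a non-zero polynomial over $\mathbb F$, so adjoining its coordinates raises the transcendence degree by at most $m-1$. Adjoining all the $\omega_{ji}$ thus gives
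\[ sm\le2(r-2)+sm-e, \]
so $e\le2(r-2)$. Since $s>4(r-2)$, some $j$ has $p_j=p_j'$, and then $v_j=v_j'$.
\end{proof}

\begin{lemma}\label{lem:check}
Suppose $v$ is not plausible. With probability at least $1-2sm/q$, either a constraint is violated in step (3), or $1,\beta_1,\ldots,\beta_s$ span a space of dimension at least $r$ over $\bbQ$.
\end{lemma}

\begin{proof}
Let $S_j$ be the $\bbQ$-span of $1,\beta_1,\ldots,\beta_j$. Suppose no constraint is violated and $\dim S_s\le r-1$. Then $\beta_j\notin S_{j-1}$ for at most $r-2$ indices. Since $v$ is not plausible, at least $r-1$ of the pairs $(\alpha_j,v_j)$ are not $(S_s,j,0)$-valid. So for some $j$, the pair $(\alpha_j,v_j)$ is not $(S_{j-1},j,0)$-valid and yet check $j$ ends with $\beta_j\in S_{j-1}$. We show that this has probability at most $2m/q$ for each fixed $j$.

The space $S=S_{j-1}$ is determined before check $j$ begins. Consider iteration $i$ of step (3b). Suppose two different values of $\rho$ lead to $(S,j,i)$-valid pairs. By linearity, $(A_0,B_0)$ and $(A_1,B_1)$ are then $(S,j,i)$-valid, with polynomials $p^0$ and $p^1$, say. The polynomial $p^0+z_ip^1$ shows that the preceding pair was $(S,j,i-1)$-valid. Hence an invalid pair becomes valid with probability at most $1/q$ in each iteration.

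If the last pair is invalid and $A=B$, then $A\notin S$. Likewise, in step (3d), if $A_0+\rho A_1\in S$ for two values of $\rho$, then $A_0,A_1\in S$ and so $A\in S$. Thus $A$ enters $S$ with probability at most $1/q$ in each iteration. There are $2m$ iterations in all.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose $1,\beta_1,\ldots,\beta_s$ span a space of dimension at least $r$ over $\bbQ$. Then the probability that steps (4)--(6) violate no constraint and end with $\mu=0$ is at most $b^{-r}$.
\end{lemma}

\begin{proof}
Call a state \emph{sparse} if it equals $\sum_l\lambda_l\Gamma(l)$ with $\lambda\ge0$ and at most $2r-2$ positive weights. A sparse state has no other representation with non-negative weights. Indeed, the polynomial $\prod_{l:\lambda_l>0}(z-l)^2$ has degree at most $4r-4$, so its weighted sum is determined by the state and equals $0$. Any other representation is therefore supported on the same labels, and their vectors $\Gamma(l)$ are linearly independent.

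Assume that no constraint is violated. The numbers $1,\beta_1,\ldots,\beta_s$ are integer combinations of the weights in step (4), so at least $r$ of those weights are positive. If no state produced in steps (4) and (5) is sparse, then at least two weights are positive at the release, and the new mass is positive.

Otherwise, condition on the past up to the first sparse state, and let $[M]$ be the set of labels at that time. Its representation has at least $r$ positive weights. This is because it is either the representation from step (4), or the image under a two-to-one map of a representation with at least $2r-1$ positive weights. From then on all states up to the release are sparse, so their weights are forced. The mass vanishes only if the remaining merges send every label of positive weight to $l^*$. By symmetry, the labels sent to $l^*$ form a uniformly random subset of $[M]$ of size $M/b$. Such a subset contains $r$ given labels with probability at most $b^{-r}$.
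\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Draw the $L$ tables independently and uniformly. We bound the mean of $V(\hat\pi)$ over the tables and the observations. By conditioning on its randomization, we may assume that the method is deterministic.

Condition on the observations and on all outcomes before a given round. Suppose no constraint has been violated and $\mu>0$. The choice $\alpha$ is then determined. With probability at least $1-N2^{-m}$, the query point $u$ does not occur among the observations of this query stage. In that case $v$ is uniform on $I^s$. By Lemmas \ref{lem:plaus}, \ref{lem:check} and \ref{lem:merge}, the round ends with $\mu=0$ and without a violation with probability at most
\[ \frac{N}{2^m}+\frac sq+\frac{2sm}q+\frac1{b^r}\le\frac3{2b^r}. \]
A feasible trajectory must contain such a round. Hence the mean of $V(\hat\pi)$ is at least $(1-\frac32b^{-r})^L$, and the same bound holds for some fixed choice of tables. Lemma \ref{lem:ref} gives the bound on $V^*$.
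\end{proof}

\section{The trade-off between sample size and feasibility}\label{sec:trade}

\begin{theorem}\label{thm:main}
There are absolute constants $c,c'>0$ such that for all $n\ge7$, $T\ge2$, $C\ge1$ and $0<\epsilon\le(2C)^{-4}$,
\[ c\Big(\frac T{\log2C}+\log\frac1\epsilon\Big)\le\log N^*(n,T,C,\epsilon)\le c'\log^2(n+1)\Big(\frac T{\log2C}+\log\frac1\epsilon\Big). \]
\end{theorem}

\begin{proof}
For the upper bound, let $J_0=1+\lfloor\log_{n+1}C\rfloor$ and $\tau=\lceil T/J_0\rceil$. Then
\[ (n+1)^{\lceil T/\tau\rceil-1}\le C,\qquad\tau\le1+\frac{2T\log(n+1)}{\log2C}. \]
Theorem \ref{thm:upper} gives $\log N^*\le4\tau\log(n+1)+c_0\log(2nT/\epsilon)+1$. The claim follows, since
\[ \log T\le\frac T{\log2C}+\log2C\le\frac T{\log2C}+\log\frac1\epsilon. \]

For the lower bound we first use a standard two-point argument. Let the first decision lie in $[0,1]$, and let the second stage impose a constraint with probability $4\epsilon$. The constraint is $x_1=0$ under one distribution and $x_1=1$ under another. Both have $V^*=0$. With probability $(1-4\epsilon)^N$ no constraint is observed, so one of the two distributions has $\bbE V(\hat\pi)\ge2\epsilon(1-4\epsilon N)$. Since $\epsilon\le1/16$, it follows that
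\begin{equation}\label{eq:two}
N^*\ge\frac1{8\epsilon}\ge\epsilon^{-1/4}\ge2.
\end{equation}

Next take $r=b=2$ and $L=\lceil\log_{5/4}(2C)\rceil\le6\log2C$ in Theorem \ref{thm:lower}. If $T\ge2c_1L\log(4N)$, then for every method there are distributions with
\[ \bbE V(\hat\pi)-CV^*\ge\Big(\frac58\Big)^L-\frac C{2^L}\ge\frac12\Big(\frac58\Big)^L\ge\frac5{16}(2C)^{-2.2}>(2C)^{-4}\ge\epsilon. \]
Therefore $T<2c_1L\log(4N^*)\le36c_1\log(2C)\log N^*$. Together with \eqref{eq:two}, this proves the lower bound.
\end{proof}

We can also fix the target degree of feasibility and ask how small $V^*$ must be for $N$ observations to reach it.

\begin{corollary}\label{cor:thr}
Let $N\ge T$.
\begin{enumerate}
\item[(i)] If $N\ge(400nT)^{2c_0}$, then every system admits a method with $\bbE\,d(\hat\pi)\ge0.99$ whenever
\[ V^*\le\frac1{200}\exp\Big(-\frac{16\,T\log^2(n+1)}{\log N}\Big). \]
\item[(ii)] Let $n\ge4\lceil\log_2(150T)\rceil$, and let $T/(\log T\log N)$ exceed a suitable absolute constant. There is a polyhedral system on which every method has $\bbE\,d(\hat\pi)\le0.01$ for some distributions with
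\[ V^*\le\exp\Big(-\frac{c\,T}{\log T\log N}\Big), \]
where $c>0$ is an absolute constant.
\item[(iii)] Let $r\ge2$ and $n\ge4r-1$, and let $T/\log N$ exceed a suitable constant depending on $r$. Then the conclusion of \textup{(ii)} holds with
\[ V^*\le\exp\big(-c_r(T/\log N)^{1-1/r}\big), \]
where $c_r>0$ depends only on $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:upper} with $\epsilon=1/200$ and
\[ \tau=\min\Big\{T,\Big\lfloor\frac{\log N}{8\log(n+1)}\Big\rfloor\Big\}\ge1. \]
Each of the two factors in the required sample size is at most $\sqrt N$. Also $(n+1)^{\lceil T/\tau\rceil-1}\le\exp(16T\log^2(n+1)/\log N)$.

For the other parts, note that Theorem \ref{thm:lower} gives $\bbE V(\hat\pi)\ge0.99$ and $V^*\le e^{-L/b}$ as soon as $b^r\ge150L$. For (ii) take $b=2$, $r=\lceil\log_2(150T)\rceil$ and $L=\lfloor aT/(\log T\log N)\rfloor$. For (iii) take $L=\lfloor aT/\log N\rfloor$ and $b=\lceil(150L)^{1/r}\rceil$. In both cases $\log(Nb^r)=O(\log N)$, so the condition on $T$ holds if $a>0$ is small enough. In (iii) the implied constant and $a$ depend on $r$.
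\end{proof}

In dimension $n=4\lceil\log_2(150T)\rceil$, and in the range where both apply, (i) and (ii) place the critical value of $\log(1/V^*)$ at $T/\log N$, up to factors logarithmic in $T$.

\section{Conclusions}

For convex multistage constraints with stagewise independent data, the best violation probability can be approached from $N$ observations per stage at the price of a constant factor in every block of about $\log N$ stages, once $N$ exceeds a polynomial threshold and the dimension is fixed. For $n\ge7$ and $\epsilon\le(2C)^{-4}$ this price is necessary, up to constants in the exponent. A very small probability of unavoidable infeasibility can thus turn a polynomial sample size into a superpolynomial one.

The results are statistical. The method of Theorem \ref{thm:upper} enumerates exponentially many codes, and we have not tried to minimize $c_0$. The hard systems use exact equations, algebraically independent coefficients and polytopes with many vertices, so they do not rule out better bounds when constraints need only hold within a tolerance. We leave open the lower bound for $n<7$, the exact order of $\log N^*$ for $\epsilon>(2C)^{-4}$, and the inclusion of an expected cost.

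\appendix

\section{Depth among subsampled policies}\label{sec:depth}

Here we prove Theorem \ref{thm:code}, under its hypotheses. All paths have outcomes in the finite supports, and $P(g)$ denotes the probability of a path $g$. The policy we construct does not follow any single $\pi^G$. At the end of each block it keeps its state deep among the states of those $\pi^G$ whose conditional violation probability is small.

Put
\[ A=(N^\tau\gamma^{-2}+1)^H,\qquad\delta_j=\frac\gamma2\,(3HAk^\tau)^{-j},\quad j=0,\ldots,J. \]
Each of $3$, $H$, $k$ and $1/\gamma$ is at most $N$. Hence $A\le N^{4TH}$ and $3HAk^\tau\le N^{5TH}$. It follows that $A^{\tau+1}\le N^{8T^2H}$, and that $3/\delta_j\le N^{5T^2H}$ for $j<J$. The lower bound on $k$ now gives
\begin{equation}\label{eq:k}
A^{\tau+1}\exp\Big(-\frac{2k\gamma^4}{(\tau+1)^2}\Big)\le\frac{\delta_j}3,\qquad j<J.
\end{equation}

\subsection{Deep regions}

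Let $Q$ be the distribution of a subsample with independent entries $G_t^i\sim P_t$. For a history $h$ of length $t_j$, define the probability distribution
\[ Q_h(G)=Q(G)\,P^G(h)/P(h). \]
Under $Q_h$, the entries of the stages after $t_j$ are still independent, with distributions $P_t$. If $g$ is a path over block $j$ and $P^G(g)>0$, then $P^G(g)\ge k^{-\tau}$, and so
\begin{equation}\label{eq:change}
Q_h(G)=Q_{hg}(G)\,\frac{P(g)}{P^G(g)}\le k^\tau Q_{hg}(G).
\end{equation}

For $G$ with $Q_h(G)>0$, let $X_h(G)=\pi^G_{t_j}(h)$; for the empty history put $X_\varnothing=x_0$. Let $Y_h(G)$ be the conditional probability under $P^G$, given $h$, that $\pi^G$ violates a constraint at some stage, past or future. If $Y_h(G)<1$, then $\pi^G$ satisfies all constraints along $h$. Moreover,
\begin{equation}\label{eq:tower}
Y_h(G)=\sum_{g:\,P^G(g)>0}P^G(g)\,Y_{hg}(G),
\end{equation}
where $g$ runs over the paths of block $j$.

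\begin{definition}
Let $h$ have length $t_j$, and let $y\in(0,1)$. A closed convex set $B\subseteq\bbR^n$, possibly empty, is \emph{admissible} for $(h,y)$ if
\[ Q_h\{Y_h\le y,\ X_h\notin B\}<\delta_j. \]
The \emph{deep region} $K(h,y)$ is the intersection of all admissible sets.
\end{definition}

If $B$ is admissible, so is the convex hull of the points $X_h(G)$ that lie in $B$. Hence $K(h,y)$ is the intersection of a finite non-empty family of admissible polytopes. If $K(h,y)\ne\varnothing$, it is therefore a finite intersection of half-flats spanned by points $X_h(G)$.

\subsection{One block}

Fix $j<J$, a history $h$ of length $t_j$, and $y\in(0,1)$. In this subsection $g$ runs over the paths of block $j$. Put
\[ \Lambda=\min\{1,y/\gamma\},\qquad\cY=\{\gamma y,2\gamma y,\ldots\}\cap(0,\Lambda). \]
Then $1\le|\cY|\le\gamma^{-2}$ and $\max\cY\ge\Lambda-\gamma y$.

A \emph{plan} $z$ assigns a number $z_g\in\cY\cup\{\Lambda\}$ to every $g$. Its \emph{cost} is $\sum_gP(g)z_g$. A path is \emph{active} if $z_g<\Lambda$. The plan is \emph{attainable} from a point if the requirements $(g,K(hg,z_g))$ of its active paths are met from that point. It is \emph{small} if it has at most $H$ active paths. There are at most $A$ small plans.

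\begin{lemma}\label{lem:block}
Let $x\in K(h,y)$, with $x=x_0$ if $j=0$. Then some plan of cost at most $\sigma_jy$ is attainable from $x$, where
\[ \sigma_0=1+2\gamma,\qquad\sigma_j=(n+1)(1+2\gamma)\quad\text{for }j\ge1. \]
\end{lemma}

\begin{proof}
If $\Lambda\le(1+2\gamma)y$, take the plan with no active path. So assume $\Lambda>(1+2\gamma)y$.

\emph{Step 1: a relaxation that is exact at $x$.} Consider a small plan $z$ that is not attainable from $x$. Write each $K(hg,z_g)$ as a finite intersection of admissible sets. By Lemma \ref{lem:helly}(i), there is a family of at most $H$ requirements $(g,B)$, with $g$ active and $B$ admissible for $(hg,z_g)$, that is not met from $x$. Choose one such family and \emph{mark} its triples $(g,z_g,B)$. Doing this for all such plans marks at most $HA$ triples.

For $a\in\cY$, let $K'(g,a)$ be the intersection of the sets $B$ in the marked triples $(g,a',B)$ with $a'\ge a$. An empty intersection means $\bbR^n$. The sets $K'(g,a)$ are closed and convex, and they increase with $a$. Call a plan \emph{weakly attainable} from a point if the requirements $(g,K'(g,z_g))$ of its active paths are met from that point.

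A plan that is weakly attainable from $x$ is attainable from $x$. Indeed, suppose $z$ is not attainable from $x$. By Lemma \ref{lem:helly}(i), neither is some small plan obtained from $z$ by making paths inactive. The triples marked for that small plan show that $z$ is not weakly attainable from $x$.

\emph{Step 2: $x$ is a convex combination of good points.} Let $\Sigma$ be the set of points from which some plan of cost at most $(1+2\gamma)y$ is weakly attainable. Each such plan has an active path, so $\Sigma$ is a finite union of compact sets. We claim that $x\in\conv\Sigma$, and that $x\in\Sigma$ if $j=0$.

Suppose not. Then there is a polytope $F$ with
\begin{equation}\label{eq:F}
F\cap\Sigma=\varnothing,\qquad Q_h\{Y_h\le y,\ X_h\in F\}\ge\delta_j.
\end{equation}
If $j=0$, take $F=\{x_0\}$, and note that the empty set is not admissible. If $j\ge1$, take a closed halfspace that contains $\Sigma$ but not $x$. It is not admissible, since $x\in K(h,y)$. Let $F$ be the convex hull of the points $X_h(G)$ outside it.

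Consider an auxiliary problem with at most $\tau+1$ stages. Its first stage is deterministic and requires a point of $F$. The stages of block $j$ follow. The loss along $g$ is the least $a\in\cY$ such that all constraints hold and the last decision lies in $K'(g,a)$. It is $\Lambda$ if there is no such $a$. Since $F\cap\Sigma=\varnothing$, every policy for this problem has expected loss greater than $(1+2\gamma)y$.

We use the small plans as actions. Given the outcomes so far, an action $z'$ determines the requirements $(g,K'(g,z'_g))$ of those active paths that agree with these outcomes. Restrict them to the current and later stages, and take the least-norm point of the corresponding set $\Phi$ as the decision. Take $0$ if there is no such path or no such point.

Let $z$ be any plan that is weakly attainable from a point of $F$. Applying Lemma \ref{lem:helly}(ii) stage by stage, we obtain a rule whose loss along each $g$ is at most $z_g$. Now apply Lemma \ref{lem:dp} to the loss divided by $\Lambda$, with the rows of $G$ in block $j$ as the observations, and with deviation $\gamma y/\Lambda\ge\gamma^2$. By \eqref{eq:k}, outside an event of $Q_h$-probability at most $\delta_j/3$,
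\begin{equation}\label{eq:emp}
\sum_gP^G(g)z_g>(1+\gamma)y\quad\text{for all $z$ weakly attainable from a point of $F$.}
\end{equation}

Say that $G$ \emph{breaks} a marked triple $(g,a,B)$ if $P^G(g)>0$, $Y_{hg}(G)\le a$ and $X_{hg}(G)\notin B$. By \eqref{eq:change} and admissibility, some marked triple is broken with $Q_h$-probability at most $HAk^\tau\delta_{j+1}=\delta_j/3$. By \eqref{eq:F}, there is thus a subsample $G$ with $Y_h(G)\le y$ and $X_h(G)\in F$ that satisfies \eqref{eq:emp} and breaks no marked triple.

Define a plan from this $G$. If $P^G(g)>0$ and $Y_{hg}(G)\le\max\cY$, let $z_g$ be the least element of $\cY$ that is at least $Y_{hg}(G)$. Otherwise let $z_g=\Lambda$. For active $g$ we have $Y_{hg}(G)<1$, so $\pi^G$ satisfies the constraints along $hg$. Also $X_{hg}(G)\in K'(g,z_g)$, because no marked triple is broken. Hence $z$ is weakly attainable from $X_h(G)\in F$. But $z_g\le Y_{hg}(G)+\gamma y$ whenever $P^G(g)>0$. By \eqref{eq:tower},
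\[ \sum_gP^G(g)z_g\le Y_h(G)+\gamma y\le(1+\gamma)y. \]
This contradicts \eqref{eq:emp} and proves the claim.

\emph{Step 3: combining the plans.} For $j=0$ the lemma follows from Steps 1 and 2. For $j\ge1$, Carath\'eodory's theorem gives $x=\sum_{i=0}^n\theta_ix^i$, a convex combination of points $x^i\in\Sigma$. Let $z^i$ be a plan of cost at most $(1+2\gamma)y$ that is weakly attainable from $x^i$. Put $z_g=\max_iz^i_g$. The cost of $z$ is at most $(n+1)(1+2\gamma)y$.

A path that is active for $z$ is active for every $z^i$. Along these paths, combine the $n+1$ sets of decisions with the weights $\theta_i$. The combined decisions start from $x$ and satisfy the constraints, by convexity. They end in $K'(g,z_g)$, since this convex set contains each $K'(g,z^i_g)$. So $z$ is weakly attainable from $x$, and by Step 1 it is attainable from $x$.
\end{proof}

\subsection{All blocks}

\begin{proof}[Proof of Theorem \ref{thm:code}]
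Let $C=(n+1)^{J-1}$. We may assume $CV^*+\epsilon<1$. Put $y_0=(1+\gamma)V^*+\gamma/C$. Then
\[ 0<Cy_0\le CV^*+2\gamma<1. \]
Since $\pi^G$ is optimal under $P^G$, the mean of $Y_\varnothing$ under $Q$ is at most $V^*$. By Markov's inequality, $Q\{Y_\varnothing\le y_0\}\ge\gamma/(1+\gamma)\ge\delta_0$. Hence $x_0\in K(\varnothing,y_0)$.

We define the policy block by block. Suppose it enters block $j$ with history $h$, level $y$ and state $x\in K(h,y)$. Take the plan $z$ of Lemma \ref{lem:block}. For active $g$ the region $K(hg,z_g)$ is non-empty. So its requirement is equivalent to finitely many requirements whose sets are half-flats spanned by points $X_{hg}(G)$.

At each stage of the block, keep the requirements whose paths agree with the outcomes so far, and take the least-norm decision with which they can still be met. By Lemma \ref{lem:helly}(ii), at most $H$ of them determine this decision. It is therefore the decoded decision of a code with entries in the supports; items may be repeated to fill the list. If no active path agrees with the outcomes, the policy \emph{gives up} and uses blank codes from then on. Otherwise it completes an active path $g$, and it enters the next block with level $z_g$ and a state in $K(hg,z_g)$. No constraint is violated unless the policy gives up.

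Let $\Pi_j=\sigma_j\cdots\sigma_{J-1}$ and $\Pi_J=1$. We claim that, on entering block $j$ with level $y$, the conditional probability of ever giving up is at most
\begin{equation}\label{eq:ind}
\Pi_jy+\gamma\sum_{i=j}^{J-1}\sigma_i.
\end{equation}
This is trivial for $j=J$. For $j<J$, let $p$ be the probability of an inactive path, and let $e=\sum_{g\text{ active}}P(g)z_g$. Then $\Lambda p+e\le\sigma_jy$. By backward induction, the probability in question is at most
\[ p+\Pi_{j+1}e+\gamma\sum_{i=j+1}^{J-1}\sigma_i. \]
If $\Lambda=1$, then $p+\Pi_{j+1}e\le\Pi_{j+1}(p+e)\le\Pi_jy$. If $\Lambda=y/\gamma$, then $p\le\gamma\sigma_j$ and $\Pi_{j+1}e\le\Pi_jy$. This proves \eqref{eq:ind}.

Finally, $\Pi_0=C(1+2\gamma)^J\le C(1+4\gamma T)$ and $\sigma_i\le2(n+1)$. Taking $j=0$ in \eqref{eq:ind} and using $Cy_0<1$, we get
\[ V(\pi)\le CV^*+2\gamma+4\gamma T+2(n+1)T\gamma\le CV^*+5(n+1)T\gamma=CV^*+\epsilon.\qedhere \]
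\end{proof}

\begin{thebibliography}{99}

\bibitem{AHR10}
L.~Andrieu, R.~Henrion, and W.~R\"omisch, \emph{A model for dynamic chance constraints in hydro power reservoir management}, European J. Oper. Res. \textbf{207} (2010), 579--589.

\bibitem{Cal26}
G.~C. Calafiore, \emph{Foundations and limits of risk guarantees for scenario decisions}, arXiv:2612.34351.

\bibitem{CC05}
G.~C. Calafiore and M.~C. Campi, \emph{Uncertain convex programs: randomized solutions and confidence levels}, Math. Program. \textbf{102} (2005), 25--46.

\bibitem{CG11}
M.~C. Campi and S.~Garatti, \emph{A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality}, J. Optim. Theory Appl. \textbf{148} (2011), 257--280.

\bibitem{CL22}
R.~Chen and J.~Luedtke, \emph{On sample average approximation for two-stage stochastic programs without relatively complete recourse}, Math. Program. \textbf{196} (2022); arXiv:1912.13078.

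\bibitem{FW95}
S.~Floyd and M.~Warmuth, \emph{Sample compression, learnability, and the Vapnik--Chervonenkis dimension}, Machine Learning \textbf{21} (1995), 269--304.

\bibitem{Gal63}
D.~Gale, \emph{Neighborly and cyclic polytopes}, Proc. Sympos. Pure Math., vol.~7, Amer. Math. Soc., 1963, pp.~225--232.

\bibitem{LL22}
H.~Lam and F.~Li, \emph{General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension}, SIAM J. Optim. \textbf{32} (2022); arXiv:2103.01324.

\bibitem{Liu20}
R.~P. Liu, \emph{On feasibility of sample average approximation solutions}, SIAM J. Optim. \textbf{30} (2020); arXiv:1904.00137.

\bibitem{LY26}
C.~Lu and H.~Yi, \emph{Learning chance-constrained MDPs with Bellman distributional certificates}, arXiv:2609.30856.

\bibitem{LA08}
J.~Luedtke and S.~Ahmed, \emph{A sample approximation approach for optimization with probabilistic constraints}, SIAM J. Optim. \textbf{19} (2008), 674--699.

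\bibitem{LFKN92}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan, \emph{Algebraic methods for interactive proof systems}, J. ACM \textbf{39} (1992), 859--868.

\bibitem{MBDT16}
F.~Maggioni, M.~Bertocchi, F.~Dabbene, and R.~Tempo, \emph{Sampling methods for multistage robust convex optimization problems}, arXiv:1611.00980.

\bibitem{PH25}
H.~Park and G.~A. Hanasusanto, \emph{Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty}, arXiv:2412.19299.

\bibitem{QYLY24}
H.~Qian, D.~Ying, H.~Lam, and W.~Yin, \emph{Subsampled ensemble can improve generalization tail exponentially}, arXiv:2405.14741.

\bibitem{RW98}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational analysis}, Springer, 1998.

\bibitem{Sh06}
A.~Shapiro, \emph{On complexity of multistage stochastic programs}, Oper. Res. Lett. \textbf{34} (2006), 1--8.

\bibitem{Tuk75}
J.~W. Tukey, \emph{Mathematics and the picturing of data}, Proceedings of the International Congress of Mathematicians (Vancouver, 1974), vol.~2, 1975, pp.~523--531.

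\bibitem{VKR12}
P.~Vayanos, D.~Kuhn, and B.~Rustem, \emph{A constraint sampling approach for multi-stage robust optimization}, Automatica \textbf{48} (2012), 459--471.

\end{thebibliography}

\end{document}
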